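# How Much Corruption Can the Triangle Puzzle Take? Thresholds and Counterexamples for TriP

Claude

*Autonomous unpublished manuscript*

## Abstract

TriP estimates camera locations from pairwise directions by synchronizing the log-scales of triangles. Fan, Li, Wang and Shi proved that, on the complete graph with noiseless clean edges, its $\ell_1$ version recovers the scale of every uncorrupted triangle if each camera has fewer than $n/24$ corrupted edges. We study how far this guarantee can be improved, for global minimizers and cameras in general position.

On the random graph $G(n,p)$, with $p\to0$ and $np^2/\log n\to\infty$, we prove that the sharp threshold for the corrupted degree is $np^2/2$. It is the same for every camera configuration and every $\ell_s$ loss with $0\le s\le1$, with or without closure prefiltering. Just above it, for $s>0$, nearly half of the edge lengths at a camera can collapse although all of that camera's measurements are correct.

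On the complete graph, we raise the $\ell_1$ constant from $1/24$ to $1/10$. We also show that it cannot exceed $(2-\sqrt2)/4\approx0.1464$ for unweighted or continuously weighted triangles.

## 1 Introduction

Global Structure-from-Motion pipelines locate cameras by translation averaging. The input is a viewing graph $G=([n],E)$ with a unit vector $d_{ij}=-d_{ji}$ on each edge. The edges split as $E=E_g\sqcup E_b$. A clean edge $ij\in E_g$ carries
$$d_{ij}=\frac{x_i^*-x_j^*}{\ell_{ij}^*},\qquad \ell_{ij}^*=\|x_i^*-x_j^*\|,$$
where $x_1^*,\dots,x_n^*\in\mathbb R^3$ are the unknown locations. An adversary chooses $E_b$ and the directions on it. Corruption is measured by the maximum degree $\Delta_E$ of $E_b$.

TriP [1] computes the shape of each triangle from its three directions. It then rescales the triangles so that they agree on shared edges. On $K_n$, the $\ell_1$ form of this step is exact on clean triangles when $\Delta_E<n/24$. This leaves two questions. How large can the constant be? And how much corruption is tolerated when most pairs of cameras are not compared?

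### 1.1 Related work

Baseline ratios from camera triplets appear in Jiang, Cui and Tan [5], and $\ell_1$ averaging of scales in Cui and Tan [6]. The closest work is [1], whose $\ell_1$ proof compares the expansion of the clean triangle graph with the number of non-clean neighbors of a clean triangle. We keep this nullspace approach but use finer inequalities.

For Gaussian locations on $G(n,p)$, with $p$ not too small, ShapeFit is proved to tolerate $\Delta_E=O(np^5/\log^3n)$ [2], and LUD to tolerate $\Delta_E=O(np^{7/3}/\log^{9/2}n)$ [3]. Cycle-Sync [4] assumes a bound on the fraction of corrupted triangles at each edge. Its random-graph rate is stated for independent corruption, a weaker adversary than ours.

Deleting all edges inside one neighborhood of $G(n,p)$ destroys every triangle at a vertex and costs about $np^2$ edges per vertex. This observation comes from work on local resilience [7, 8], and it suggests the order of our threshold. Our construction corrupts only a bipartite half of a neighborhood, and the failure occurs while many clean triangles remain. Our passage from neighborhoods to the whole triangle graph follows the local-to-global idea of Garland [9], which Kahle [10] applied to random clique complexes.

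### 1.2 Our Results and Contributions

- We prove the sharp threshold $np^2/2$ for recovery of all clean scales when $\sqrt{\log n/n}\ll p\ll1$. The tolerated fraction of a camera's edges is therefore about $p/2$, which vanishes.
- Below this threshold, median lengths followed by $\ell_1$ displacement averaging recover all locations, without knowledge of $E_g$. This improves on the rates in [2, 3] and needs only general position.
- On $K_n$, we show that the $\ell_1$ constant of [1] can be multiplied by $2.4$. For the unweighted objective, it cannot be multiplied by $3.52$.

## 2 The TriP Framework

Throughout, the cameras are in *general position*: no four are coplanar. For a triangle $t=ijk$ of $G$, put
$$h_{t,ij}=\|d_{ik}\times d_{jk}\|,\qquad r_t=\frac{\|h_{t,ij}d_{ij}+h_{t,jk}d_{jk}+h_{t,ki}d_{ki}\|}{\|h_t\|}.$$
Triangles with some $h_{t,e}=0$ are discarded. The others receive scores $\pi_t\in[0,1]$. Scores are *admissible* if $\pi_t=1$ whenever $r_t=0$. This includes the unweighted choice $\pi\equiv1$ and the exact prefilter $\pi_t=\mathbf 1[r_t=0]$.

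At log-scale $z_t$, triangle $t$ *proposes* the length $e^{z_t}h_{t,e}$ for its edge $e$. Write
$$y_{t,e}=z_t+\log h_{t,e}-\log\ell_e^*$$
for the logarithmic error of this proposal. A *row* is an unordered pair of triangles $t,u$ sharing an edge $e$, and we call such triangles neighbors. TriP minimizes
$$F_\rho(z)=\sum_{\text{rows}}\sqrt{\pi_t\pi_u}\;\rho(y_{t,e}-y_{u,e}),$$
in which the unknown lengths cancel. We write $F_s$ for the loss $\rho(r)=|r|^s$, where $|r|^0=\mathbf 1[r\ne0]$. For $0\le s\le1$ this loss is subadditive. "Minimizer" always means global minimizer.

Let $T_0$ be the set of *clean* triangles, those with three clean edges. By the law of sines, each $t\in T_0$ has a log-scale $z_t^*$ such that $y_{t,e}=z_t-z_t^*$ on all three edges. Define
$$\operatorname{err}(z)=\min_{\alpha\in\mathbb R}\max_{t\in T_0}|z_t-z_t^*-\alpha|.$$
We call $z$ *exact* if $\operatorname{err}(z)=0$. This is the recovery criterion of [1].

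## 3 Theoretical Limits of TriP

**Theorem 3.1 (Sharp threshold on sparse graphs).** Fix $0<\epsilon\le1/10$. There are $C,p_0>0$ such that the following holds when $np^2\ge C\log n$ and $p\le p_0$. With probability at least $1-1/n$, the graph $G\sim G(n,p)$ satisfies (a) and (b), simultaneously for all locations in general position, all admissible scores and all $s\in[0,1]$.

**(a)** If $\Delta_E\le(\frac12-\epsilon)np^2$, every minimizer of $F_s$ is exact.

**(b)** For every camera $v$, there is a set $E_b$ with $\Delta_E\le(\frac12+\epsilon)np^2$ and no edge at $v$. There are directions on $E_b$, depending on a parameter $\lambda>0$, such that no minimizer of $F_s$ is exact once $\lambda$ is small enough.

If $s>0$, there is moreover a set $A$ of at least $(\frac12-\epsilon)np$ neighbors of $v$ with the following property. As $\lambda\to0$, every minimizer satisfies, after a common shift,
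$$y_{t,va}=\log\lambda+O(1)\quad\text{for all } a\in A\text{ and all triangles }t\supset va,$$
while $z_t=z_t^*+O(1)$ for all clean triangles avoiding $v$.

Thus logarithmic variables exclude zero lengths, but they do not prevent arbitrarily severe partial collapse. The redescending losses of [1] have the same threshold in the limit of small loss scale.

**Corollary 3.2 (Redescending losses).** On a fixed instance, let $z^\sigma$ minimize the Cauchy, Welsch, Tukey or truncated least-squares objective at loss scale $\sigma$. In case (a), $\operatorname{err}(z^\sigma)\to0$ as $\sigma\to0$. In case (b), with $\lambda$ small and fixed, $\liminf_{\sigma\to0}\operatorname{err}(z^\sigma)>0$.

**Corollary 3.3 (Locations).** In case (a), take any minimizer of $F_s$. Let $\hat\ell_e$ be a median of the proposals for $e$ from triangles of positive score, or any number if there are none. Then every minimizer of
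$$\sum_{ij\in E}\|x_i-x_j-\hat\ell_{ij}d_{ij}\|_1$$
equals $x^*$ up to translation and positive scaling.

We next turn to the setting of [1].

**Theorem 3.4 (Recovery on the complete graph).** Let $G=K_n$, with locations in general position and admissible scores. If $\Delta_E\le n/10-1$, every minimizer of $F_1$ is exact.

**Theorem 3.5 (Breakdown on the complete graph).** Let $n\ge66$ be even. Let $\pi_t=\pi(r_t)$, where $\pi$ is continuous at $0$ and $\pi(0)=1$. Let $\rho\ge0$ be even, unbounded and nondecreasing in $|r|$, with $\rho(x+y)\le\rho(x)+\rho(y)+c$ for some constant $c$. For every $L$, there is an instance on $K_n$, in general position, with
$$\Delta_E=\Big\lceil\frac{2-\sqrt2}{4}\,n\Big\rceil,$$
on which every minimizer of $F_\rho$ has $\operatorname{err}(z)>L$. The corrupted directions can be arbitrarily close to the true ones.

Theorem 3.5 covers $\ell_s$ for $0<s\le1$. It also covers the Cauchy loss at any fixed scale, since $1+(x+y)^2\le2(1+x^2)(1+y^2)$.

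**Table 1.** Asymptotic corrupted degrees for unweighted $\ell_1$ log-scale synchronization.

| Graph | Recovery in [1] | Recovery here | Failure here |
|---|---|---|---|
| $K_n$ | $n/24$ | $n/10$ | $(2-\sqrt2)n/4$ |
| $G(n,p)$, $\sqrt{\log n/n}\ll p\ll1$ | not treated | $(\frac12-\epsilon)np^2$ | $(\frac12+\epsilon)np^2$ |

Appendix A proves Theorem 3.1 and its corollaries. Appendix B proves Theorems 3.4 and 3.5.

## 4 Conclusion and Limitations

On sparse random graphs, the adversarial tolerance of log-scale synchronization is half the codegree $np^2$. On the complete graph, the best constant for the unweighted $\ell_1$ objective lies between $0.1$ and $0.1465$. We have not determined it.

Our results concern global minimizers with noiseless clean edges. They do not address the trajectory of annealed IRLS, or its constant $10^{-5}$ in [1]. The counterexamples limit the scale estimator, and a later stage or a different method may still recover the locations. The example in Theorem 3.5 uses thin triangles that close only approximately, so it does not apply to the exact prefilter. Finally, Theorem 3.4 uses TriP's product weights, whereas [1] also treats general row weights.

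## References

[1] Z. Fan, W. Li, J. Wang, Y. Shi. TriP: A triangle puzzle approach to robust translation averaging. arXiv:2605.07143, 2026.

[2] P. Hand, C. Lee, V. Voroninski. ShapeFit: Exact location recovery from corrupted pairwise directions. *Comm. Pure Appl. Math.*, 2018.

[3] G. Lerman, Y. Shi, T. Zhang. Exact camera location recovery by least unsquared deviations. *SIAM J. Imaging Sci.*, 2018.

[4] S. Li, Y. Shi, G. Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329, 2025.

[5] N. Jiang, Z. Cui, P. Tan. A global linear method for camera pose registration. *ICCV*, 2013.

[6] Z. Cui, P. Tan. Global structure-from-motion by similarity averaging. *ICCV*, 2015.

[7] H. Huang, C. Lee, B. Sudakov. Bandwidth theorem for random graphs. *J. Combin. Theory Ser. B*, 2012.

[8] J. Balogh, C. Lee, W. Samotij. Corrádi and Hajnal's theorem for sparse random graphs. arXiv:1011.5443, 2010.

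[9] H. Garland. $p$-adic curvature and the cohomology of discrete subgroups of $p$-adic groups. *Ann. of Math.*, 1973.

[10] M. Kahle. Sharp vanishing thresholds for cohomology of random flag complexes. *Ann. of Math.*, 2014.

[11] I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.*, 1938.

# Appendix

For a clean edge $e$, let $q_e$ and $\beta_e$ count the clean and non-clean triangles of $G$ on $e$. Put $\beta_t=\sum_{e\subset t}\beta_e$. For $f:T_0\to\mathbb R$, let
$$\mathcal E(f)=\sum\rho(f_t-f_u),$$
summed over rows with two clean triangles.

## A Theory for Sparse Random Graphs

**Overview.** We first prove a Poincaré inequality with a crude constant. We then show that each camera can concentrate its corruption toward only boundedly many other cameras. This gives a second inequality with a sharp leading term, whose remainder the first inequality absorbs. The counterexample follows.

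Throughout this appendix, $\rho(r)=|r|^s$ and
$$m=np^2,\qquad \theta=\epsilon^3/1000,\qquad \kappa=\lceil1/\theta\rceil,\qquad \eta=\kappa^{-2},\qquad p_0=\epsilon\eta/4 .$$
We take $C$ large in terms of $\epsilon$, so that $m$ is large too. Let $N(i)$ be the neighborhood of $i$, and let $N_b(i)$ be its neighborhood in $E_b$. Put $c_{ij}=|N_b(i)\cap N(j)|$. Every clean edge satisfies
$$\beta_{ij}\le c_{ij}+c_{ji}.\tag{1}$$

### A.1 Typical graphs

Let $e(X)$ count the edges inside a vertex set $X$. A graph on at most $n$ vertices is *typical* if:

- **(T1)** All degrees are $(1\pm\eta)np$, and any two vertices have $(1\pm\eta)m$ common neighbors.
- **(T2)** Any three vertices have at most $\eta m$ common neighbors.
- **(T3)** Every $X$ satisfies $2e(X)\le(p|X|+\eta np)|X|$. If $X$ lies in a neighborhood, then $2e(X)\le(p|X|+\eta m)|X|$.

**Lemma A.1.** With probability at least $1-1/n$, the graph $G$ and all graphs $G-v$ are typical.

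*Proof.* It suffices to prove the conditions for $G$ with $\eta/2$ in place of $\eta$. By Chernoff's inequality, each instance of (T1) or (T2) fails with probability at most $2e^{-c\eta^2m}$, for an absolute constant $c>0$. For (T2) we use $np^3\le\eta m/4$.

For a fixed set of size $k$, the first inequality in (T3) fails with probability at most $e^{-c\eta^2mk}$. For the second, condition on $N(v)$, which has size at most $2np$. A $k$-subset spans at most $pk^2/2\le mk$ edges in expectation, so the same bound applies. There are at most $n^k$ sets of size $k$, and a union bound completes the proof. ∎

A graph has *expansion at least $h$* if every set $X$ of at most half its vertices has at least $h|X|$ boundary edges. Summing over level sets gives the standard inequality, also used in [1],
$$\sum_{\text{edges }ij}|\phi_i-\phi_j|\ge h\sum_i|\phi_i-\operatorname{median}\phi|.\tag{2}$$
By (T1) and (T3), deleting a subgraph of maximum degree at most $m$ from a typical graph leaves expansion at least
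$$(1-\eta)np-m-(\tfrac12+\eta)np\ge np/4.\tag{3}$$

### A.2 A global Poincaré inequality

**Lemma A.2.** Suppose the graph is typical, $\Delta_E\le m$, and $c_{ij}\le(\frac12-\epsilon)m$ for all $i\ne j$. For every $f:T_0\to\mathbb R$ there is $\alpha$ with
$$\sum_{t\in T_0}\rho(f_t-\alpha)\le\frac{50}{\epsilon^2m}\,\mathcal E(f).$$

*Proof.* By (1) and (T1), every clean edge has $q_e\ge(2\epsilon-\eta)m\ge\epsilon m$.

*Expansion of links.* The *clean link* of $v$ is the graph on the clean neighbors of $v$ in which $ij$ is an edge when $vij\in T_0$. We claim that it has expansion at least $\epsilon m/2$. Let $X$ contain at most half its vertices. Its boundary has size at least $\sum_{i\in X}q_{vi}-2e(X)$.

If $|X|\le\epsilon np$, then (T3) shows that this is at least $(\epsilon-2\eta)m|X|$. If $|X|>\epsilon np$, then
$$\sum_{i\in X}c_{vi}\le\sum_{w\in N_b(v)}|N(w)\cap N(v)|\le2m^2\le\frac{2p}{\epsilon}m|X|\le\eta m|X|.$$
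In this case $\sum_{i\in X}q_{vi}\ge(\frac12+\epsilon-2\eta)m|X|$, while $2e(X)\le(\frac12+2\eta)m|X|$. The claim follows.

*The case $s=1$.* Let $f_e$ be the mean of $f$ over the clean triangles on $e$. Let $f_v$ be a median of $f_e$ over the clean edges at $v$, and let $\alpha$ be a median of the $f_v$. Define
$$X=\sum_{t\in T_0}\sum_{e\subset t}|f_t-f_e|,\qquad Y=\sum_{e\in E_g}\sum_{v\in e}|f_e-f_v|,\qquad Z=\sum_v|f_v-\alpha|.$$
Since $q_e\ge\epsilon m$, we have $X\le2\mathcal E(f)/(\epsilon m)$. Applying (2) in each link gives
$$Y\le\frac{2}{\epsilon m}\sum_v\sum_{ij:\,vij\in T_0}|f_{vi}-f_{vj}|\le\frac{4X}{\epsilon m}.$$
By (2) and (3), $Z\le4Y/(np)$. Hence $\sum_{e\in E_g}|f_e-\alpha|\le\frac12(Y+2npZ)\le\frac92Y$. Using $q_e\le2m$, we get
$$3\sum_t|f_t-\alpha|\le X+9mY\le\frac{74}{\epsilon^2m}\mathcal E(f).$$
By the triangle inequality,
$$\frac1{|T_0|}\sum_{t,u\in T_0}\rho(f_t-f_u)\le\frac{50}{\epsilon^2m}\mathcal E(f).\tag{4}$$

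*The case $s<1$.* We use the classical embedding of Schoenberg [11]. There is a centered Gaussian vector $\xi$ with $\mathbb E|\xi_t-\xi_u|=|f_t-f_u|^s$. For $s>0$, sample a rescaled fractional Brownian motion of Hurst index $s$ at the points $f_t$. For $s=0$, assign independent Gaussians of a suitable common variance to the distinct values of $f$. Apply the case $s=1$ of (4) to $\xi$ and take expectations. This proves (4) for all $s\in[0,1]$.

Finally, take $\alpha=f_u$ for the best $u$ in (4). ∎

### A.3 The sharp local inequality

**Lemma A.3.** Suppose the graph is typical and $\Delta_E\le(\frac12-\epsilon)m$. Every $f:T_0\to\mathbb R$ satisfies
$$\sum_{t\in T_0}\beta_t\,\rho(f_t)\le(1-\epsilon)\,\mathcal E(f)+7\theta m\sum_{t\in T_0}\rho(f_t).$$

*Proof.* Write $i\to j$ if $j\neq i$ and $c_{ij}>\theta m$. Each $i$ has fewer than $\kappa$ out-neighbors. Otherwise, inclusion–exclusion and (T2) would give
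$$|N_b(i)|\ge\kappa\theta m-\tbinom\kappa2\eta m>m/2 .$$
Similarly, for distinct $i,j,k$,
$$c_{ij}+c_{ik}\le D:=(\tfrac12-\epsilon+\eta)m.\tag{5}$$
In particular, $\beta_t\le3D$.

Call $ij$ an *exit* of the clean triangle $ijk$ if $i\to k$ or $j\to k$. An edge is an exit of at most $2\kappa$ triangles. We claim that a clean triangle $t=ijk$ with $\nu$ exits satisfies
$$\beta_t+\sum_{e\text{ exit of }t}\beta_e\le2\nu D+6\theta m.\tag{6}$$
This follows from (1) and (5) in four cases.

- If there is no exit, then $\beta_t\le6\theta m$.
- If $ij$ is the only exit, then $\beta_t\le c_{ik}+c_{jk}+4\theta m\le 2D+4\theta m$, and $\beta_{ij}\le2\theta m$.
- If the exits are $ik$ and $jk$, then $\beta_{ik}+\beta_{jk}\le c_{ki}+c_{kj}+2\theta m\le D+2\theta m$, and $\beta_t\le3D$.
- If there are three exits, the left side of (6) is $2\beta_t\le6D$.

By (T1), $2D-\beta_e\le q_e-(2\epsilon-3\eta)m\le(1-\epsilon)q_e$. So (6) gives
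$$\beta_t\le(1-\epsilon)\sum_{e\text{ exit of }t}q_e+6\theta m.\tag{7}$$

Let $e$ be an exit of $t$. At least $q_e-2\kappa$ clean triangles $u\supset e$ do not have $e$ as an exit. For each of them,
$$\rho(f_t)\le\rho(f_t-f_u)+\rho(f_u).$$
Sum over all such triples $(t,e,u)$. Each row occurs at most once, and each $u$ occurs at most $6\kappa$ times. Each $t$ has at most three exits, so
$$\sum_t\sum_{e\text{ exit of }t}q_e\,\rho(f_t)\le\mathcal E(f)+12\kappa\sum_t\rho(f_t).$$
Combine this with (7) and $12\kappa\le\theta m$. ∎

**Proof of Theorem 3.1(a).** Let $z$ be a minimizer and put $f=z-z^*$ on $T_0$. Shift $z$ so that Lemma A.2 holds with $\alpha=0$. Let $z'$ equal $z^*$ on $T_0$ and $z$ elsewhere. Subadditivity and Lemmas A.2 and A.3 give
$$0\ge F_s(z)-F_s(z')\ge\mathcal E(f)-\sum_t\beta_t\rho(f_t)\ge\Big(\epsilon-\frac{350\,\theta}{\epsilon^2}\Big)\mathcal E(f)\ge\frac\epsilon2\,\mathcal E(f).$$
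Thus $\mathcal E(f)=0$, and Lemma A.2 gives $f=0$. ∎

### A.4 Collapse above the threshold

**Construction.** Translate so that $x_v^*=0$. Put each neighbor of $v$ in $A$ with probability $(1-\epsilon)/2$, and otherwise in $B$. By Hoeffding's inequality, some outcome has $|A|\ge(\frac12-\epsilon)np$ and, for every $i\in N(v)$,
$$|N(i)\cap A|=\big(\tfrac{1-\epsilon}2\pm2\eta\big)m,\qquad |N(i)\cap B|=\big(\tfrac{1+\epsilon}2\pm2\eta\big)m.$$
Put $m_A=(\frac{1-\epsilon}2+2\eta)m$ and $m_B=(\frac{1+\epsilon}2-2\eta)m$, so that $m_A<m_B$.

Corrupt exactly the edges $ab$ with $a\in A$ and $b\in B$. For $0<\lambda<1$, set
$$d_{ab}=\frac{\lambda x_a^*-x_b^*}{\|\lambda x_a^*-x_b^*\|}.$$
Then $\Delta_E\le(\frac12+\epsilon)m$. The triangles fall into six classes.

| Class | Triangles | Clean? |
|---|---|---|
| $S_A$ | $vaa'$ with $a,a'\in A$ | yes |
| $S_B$ | $vbb'$ with $b,b'\in B$ | yes |
| $R$ | clean triangles avoiding $v$ | yes |
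| $I$ | $vab$ | no |
| $J$ | $abl$ with $l\notin N(v)\cup\{v\}$ | no |
| mixed | inside $N(v)$, meeting both $A$ and $B$ | no |

By (T2), each edge lies in at most $\eta m$ mixed triangles, and $c_{ij}\le\eta m$ in $G-v$. So Lemma A.2 applies to $G-v$. Within $G-v$, every clean edge has $\beta_e\le2\eta m$ and $q_e\ge(1-3\eta)m$.

A triangle $vab\in I$ has the directions of the actual triangle $(0,\lambda x_a^*,x_b^*)$. It therefore closes exactly and has score $1$.

Define reference log-scales $z^\circ$ on the non-mixed triangles:

- On $R\cup S_B$, put $z^\circ=z^*$.
- On $S_A$, put $z^\circ=z^*+\log\lambda$.
- Scale $vab\in I$ to propose the true length of $vb$.
- Scale $abl\in J$ to propose the true length of $bl$.

At $z^\circ$, all triangles on $va$ propose $\lambda\ell_{va}^*$, and all triangles on $vb$ propose $\ell^*_{vb}$.

**Proof of Theorem 3.1(b) for $s>0$.** Implied constants may depend on the graph, the locations and $s$. They do not depend on $\lambda$, the scores or the minimizer.

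As $\lambda\to0$, the direction $d_{ab}$ tends to $d_{vb}$. For $abl\in J$, general position implies that $d_{vb}$ is parallel to neither $d_{al}$ nor $d_{bl}$. So at $z^\circ$ all proposals from $J$ have logarithmic error $O(1)$. The same holds for the proposal $\|\lambda x_a^*-x_b^*\|$ that $vab$ makes for $ab$.

Call a row *exceptional* if it contains a mixed triangle, or if it joins $vaa'\in S_A$ to another triangle on $aa'$. Every other row has residual $O(1)$ at $z^\circ$. A triangle in $S_A$ lies in at most $(1+\eta)m$ exceptional rows. Any other non-mixed triangle lies in at most $3\eta m+3\le4\eta m$.

Let $z$ be a minimizer and put $f=z-z^\circ$ on the non-mixed triangles. Shift $z$ so that Lemma A.2 holds on $R$ with $\alpha=0$. For a class $X$, put
$$\Gamma_X=\sum_{t\in X}\sqrt{\pi_t}\,\rho(f_t).$$
Let $\mathcal E_{X,Y}$ be the sum of $\sqrt{\pi_t\pi_u}\,\rho(f_t-f_u)$ over rows joining $X$ to $Y$. We have
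$$\begin{aligned}
2m_B\,\Gamma_{S_A}&\le\mathcal E_{S_A,I}+m_A\Gamma_I,\\
m_B\,\Gamma_I&\le\mathcal E_{I,S_B}+2m_A\Gamma_{S_B},\\
(1-3\eta)m\,\Gamma_{S_B}&\le\mathcal E_{S_B,R}+3\Gamma_R,\\
(1-3\eta)m\,\Gamma_J&\le\mathcal E_{J,R}+6\eta m\,\Gamma_R,\\
(\epsilon^2m/50)\,\Gamma_R&\le\mathcal E_{R,R}.
\end{aligned}$$
The last line is Lemma A.2. Each other line sums the triangle inequality over the rows between two classes. Its left coefficient is a lower bound on the number of neighbors that a triangle of the first class has in the second. Its right coefficient is an upper bound in the reverse direction.

Let $\mathcal E^\circ$ be the sum of the five energies, which involve disjoint sets of non-exceptional rows. We have $m_A\le m_B$, $2m_A\le(1-3\eta)m$ and $3\le6\eta m\le\epsilon^2m/50$. Substituting from the bottom up shows that each left side is at most $\mathcal E^\circ$. In particular,
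$$m(\Gamma_I+\Gamma_{S_B}+\Gamma_J+\Gamma_R)\le51\,\mathcal E^\circ/\epsilon^2 .$$

Let $z'$ equal $z$ on the mixed triangles and $z^\circ$ elsewhere. Then
$$\begin{aligned}
0\ge F_s(z)-F_s(z')&\ge\mathcal E^\circ-(1+\eta)m\,\Gamma_{S_A}-4\eta m(\Gamma_I+\Gamma_{S_B}+\Gamma_J+\Gamma_R)-O(1)\\
&\ge\Big(1-\frac{1+\eta}{1+\epsilon-4\eta}-\frac{204\,\eta}{\epsilon^2}\Big)\mathcal E^\circ-O(1)\\
&\ge\frac\epsilon2\,\mathcal E^\circ-O(1).
\end{aligned}$$
Hence $\mathcal E^\circ=O(1)$. Since $s>0$, it follows that $f=O(1)$ on $S_A\cup I\cup S_B\cup R$. This is the stated collapse. It also gives $\operatorname{err}(z)\ge\frac12\log(1/\lambda)-O(1)$. ∎

**Proof of Theorem 3.1(b) for $s=0$.** Here $F_0$ is the total weight of violated rows. Call $abl\in J$ *anchored* if it proposes the true length of $al$ or of $bl$.

*Step 1: anchored triangles rarely agree.* Fix $ab$ and put $W_\lambda=\lambda x_a^*-x_b^*$. For all but finitely many $\lambda$, no triangle in $J$ is discarded. By the law of sines, a triangle anchored at $bl$ proposes for $ab$ the length
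$$\|W_\lambda\|\,\frac{\|W_1\times w\|}{\|W_\lambda\times w\|},\qquad w=d_{al}.$$

Suppose $w$ and $w'$ give the same value for infinitely many $\lambda$. Then the quadratic forms $\|x\times w\|^2$ and $\|x\times w'\|^2$ are proportional on $\operatorname{span}(x_a^*,x_b^*)$. Both have maximum $1$ on the unit circle of this plane, so they are equal there. Thus $w'$ is parallel to $w$ or to its mirror image in the plane.

A line through $x_a^*$ contains at most one other camera, and the same argument applies to anchors at $al$. So, excluding finitely many $\lambda$, at most four anchored triangles propose any one length for a corrupted edge.

*Step 2: triangles in $J$ are anchored.* Suppose a minimizer $z$ is exact, and shift it so that $z=z^*$ on $T_0$. Let $X$ be the set of unanchored triangles in $J$ with positive score. Reset them to $z^\circ$. Each $u\in X$ gains satisfied rows with clean triangles, of total weight at least $\sqrt{\pi_u}(1-3\eta)m$.

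It loses at most $4\eta m$ rows on its clean edges. On its corrupted edge, it loses at most $\eta m+5$ rows of positive weight with triangles outside $X$. A row within $X$ has weight at most $(\sqrt{\pi_u}+\sqrt{\pi_{u'}})/2$. The total loss is therefore at most
$$\sum_{u\in X}\sqrt{\pi_u}\,\big(5\eta m+5+\tfrac12(1+\eta)m\big).$$
This is less than the gain unless $X$ is empty. Hence $X$ is empty.

*Step 3: shrinking $S_A$ is profitable.* Reset $S_A\cup I$ to $z^\circ$, so that all rows on edges at $v$ are satisfied. Before this change, $vab\in I$ could not propose the true lengths of both $va$ and $vb$. It therefore violated at least $\min(q_{va},q_{vb})=q_{va}$ rows with clean triangles. So the gain is at least
$$K=\sum_{vab\in I}q_{va}\ge\max\{2m_B|S_A|,\ 0.4\,m|I|\}.$$
Losses occur only on edges $aa'$ and $ab$. By Steps 1 and 2, they total at most
$$(1+\eta)m|S_A|+(\eta m+4)|I|\le\Big(\frac{1+\eta}{1+\epsilon-4\eta}+5\eta\Big)K<K.$$
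This contradicts minimality. ∎

### A.5 Consequences for redescending losses and locations

**Proof of Corollary 3.2.** Each of the four losses $\rho_\sigma$ is even, vanishes at $0$ and is nondecreasing in $|r|$. Also, $\rho_\sigma(r)/\rho_\sigma(1)\to1$ for fixed $r\ne0$.

Given a sequence $\sigma\to0$, pass to a subsequence on which every residual of $z^\sigma$ converges in $[-\infty,\infty]$. Let $\mathcal Z$ be the set of rows whose residual tends to zero. The range of a linear map is closed, so the equations of these rows have a nonempty affine solution space $\mathcal A$, and $\operatorname{dist}(z^\sigma,\mathcal A)\to0$. For $z\in\mathcal A$,
$$F_0(z)\le\sum_{\text{rows}\notin\mathcal Z}\sqrt{\pi_t\pi_u}\le\liminf\frac{F_{\rho_\sigma}(z^\sigma)}{\rho_\sigma(1)}\le\min F_0 .$$
So every point of $\mathcal A$ minimizes $F_0$.

In case (a), $\mathcal A$ lies in the affine space $\{\operatorname{err}=0\}$. In case (b), the two affine spaces are disjoint, and hence at positive distance. Since the sequence was arbitrary, both claims follow. ∎

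**Proof of Corollary 3.3.** Normalize the scale so that clean triangles propose true lengths. A clean edge with $q_e>\beta_e$ then receives its true length.

If instead $\beta_{ij}\ge q_{ij}$, then $c_{ij}+c_{ji}\ge(1-\eta)m/2$. Since $c_{ji}\le(\frac12-\epsilon)m$, we get $c_{ij}>\theta m$. By the proof of Lemma A.3, each vertex meets fewer than $\kappa$ such edges.

The edges with incorrect displacement thus have maximum degree at most $\Delta_E+\kappa\le m$. Let $\phi$ be one coordinate of $x-x^*$, centered at a median. Compared with $x^*$, the correct edges cost at least $(np/4)\|\phi\|_1$ more, by (2) and (3). The incorrect edges save at most $m\|\phi\|_1$. Since $m<np/4$, every minimizer has $\phi=0$. ∎

## B Theory for the Complete Graph

**Overview.** The recovery proof uses two facts. A non-clean triangle interacts identically with all clean triangles on a given edge, so their errors can be replaced by their mean. Also, the non-clean scales may be moved while the clean ones are repaired. The counterexample places half of the cameras in a small cluster whose size is misreported by the non-clean triangles.

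### B.1 Recovery up to $n/10-1$

For a list $\phi_1,\dots,\phi_k$ with mean $\bar\phi$, put $V(\phi)=\sum_{i<j}|\phi_i-\phi_j|$. Then
$$\sum_i|\phi_i-\bar\phi|\le2V(\phi)/k.\tag{8}$$

**Lemma B.1 (Averaging).** Let $H$ be a graph on $N>2D$ vertices in which each vertex is nonadjacent to at most $D$ vertices, itself included. Given numbers $\phi_{jl}$ on the edges, let $\phi_j$ be the mean of the numbers at $j$, and let $V_j=V((\phi_{jl})_{l\sim j})$. Then
$$V((\phi_j)_j)\le\frac{N+D}{(N-D)(N-2D)}\sum_jV_j .$$

*Proof.* Two vertices $j,k$ have at least $N-2D$ common neighbors. Sum the identity
$$\phi_j-\phi_k=(\phi_{jl}-\phi_{kl})-(\phi_{jl}-\phi_j)+(\phi_{kl}-\phi_k)$$
over these neighbors $l$. Since $\sum_{l\sim j}(\phi_{jl}-\phi_j)=0$, and likewise for $k$, we obtain
$$(N-2D)|\phi_j-\phi_k|\le\sum_{l\sim j,\,l\sim k}|\phi_{jl}-\phi_{kl}|+\sum_{l\sim j,\,l\not\sim k}|\phi_{jl}-\phi_j|+\sum_{l\sim k,\,l\not\sim j}|\phi_{kl}-\phi_k|.$$
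Now sum over unordered pairs $\{j,k\}$. The first term contributes $\sum_lV_l$. Each $|\phi_{jl}-\phi_j|$ occurs at most $D$ times. By (8), the other terms contribute at most $\frac{2D}{N-D}\sum_jV_j$. ∎

**Proof of Theorem 3.4.** Put $D=n/10$. Let $z$ be a minimizer, let $f=z-z^*$ on $T_0$, and write $\mathcal E=\mathcal E(f)$. Let $f_e$ be the mean of $f$ over the clean triangles on $e$. Let $f_i$ be the mean of $f_e$ over the clean edges at $i$. Define
$$P_1=\sum_iV\big((f_{ij})_{j:\,ij\in E_g}\big),\qquad P_0=V\big((f_i)_i\big).$$
The coefficient in Lemma B.1 decreases with $N$. Apply the lemma to each clean link, where $N\ge0.9n$, and to the clean graph, where $N=n$. This gives
$$P_1\le\frac{25}{7n}\,\mathcal E,\qquad P_0\le\frac{55}{36n}\,P_1.\tag{9}$$

*A competitor.* For a non-clean triangle $u$, let $\nu_u$ be the uniform distribution on the vertices opposite its corrupted edges. Put $\phi_u=\sum_i\nu_u(i)f_i$. Let $z'=z^*$ on $T_0$, and $z'_u=z_u-\phi_u$ elsewhere.

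For each edge $e$, let $\mu_e=\sum\nu_u$, summed over all non-clean triangles $u\supset e$, whether discarded or not. Define
$$Q(\mu)=\frac12\sum_{i,j}\mu(i)\mu(j)|f_i-f_j|=\int_{\mathbb R}\mu\{i:f_i\le x\}\;\mu\{i:f_i>x\}\,dx .$$

Passing from $z$ to $z'$ saves $\mathcal E$ on rows with two clean triangles. Rows on $e$ with two non-clean triangles increase by at most $\sum_{\{u,u'\}}|\phi_u-\phi_{u'}|\le Q(\mu_e)$ in total.

It remains to consider the rows between a non-clean $u$ and the clean triangles on its edge $e$. At $z$, they cost
$$\sqrt{\pi_u}\sum_{t\in T_0,\ t\supset e}|f_t-y_{u,e}|\ge\sqrt{\pi_u}\,q_e|f_e-y_{u,e}|.$$
At $z'$, they cost $\sqrt{\pi_u}\,q_e|\phi_u-y_{u,e}|$, with $y_{u,e}$ still evaluated at $z$. The increase is at most $q_e|f_e-\phi_u|$. Therefore
$$F_1(z')-F_1(z)\le-\mathcal E+\sum_{e\in E_g}\Big(q_e\sum_i\mu_e(i)|f_e-f_i|+Q(\mu_e)\Big)+\sum_{e\in E_b}Q(\mu_e).\tag{10}$$

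*Clean edges.* For $e=ij\in E_g$, the measure $\mu_e$ is supported on $\{i,j\}$. Its masses $\xi=\mu_e(i)$ and $\zeta=\mu_e(j)$ are at most $D$, and $q_e+\xi+\zeta=n-2$. So the term of $e$ in (10) is at most
$$\xi(q_e+\zeta)|f_e-f_i|+\zeta(q_e+\xi)|f_e-f_j|\le D(n-D)\big(|f_e-f_i|+|f_e-f_j|\big).$$
Every vertex has at least $n-D$ clean edges. By (8) and (9), these terms sum to at most $2DP_1\le\frac57\mathcal E$.

*Corrupted edges.* For $e\in E_b$, the measure $\mu_e$ has mass $n-2$. The integral formula shows that $Q$ is concave on measures of fixed mass.

A triangle with $k$ corrupted edges occurs $k$ times in $\sum_{e\in E_b}\mu_e$. It thus gives one unit of mass to each vertex opposite a corrupted edge. Hence $\sum_{e\in E_b}\mu_e(i)$ is the number of corrupted edges avoiding $i$. If $E_b$ is nonempty, the average $\bar\mu$ of these measures satisfies $\bar\mu(i)\le1$ for all $i$. By concavity and (9),
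$$\sum_{e\in E_b}Q(\mu_e)\le|E_b|\,Q(\bar\mu)\le\frac{n^2}{20}P_0\le\frac{275}{1008}\,\mathcal E.$$

Since $\frac57+\frac{275}{1008}=\frac{995}{1008}<1$, minimality and (10) force $\mathcal E=0$. Then (9) gives $P_1=P_0=0$, so $f$ is constant. ∎

### B.2 Breakdown at $(2-\sqrt2)n/4$

**Proof of Theorem 3.5.** Put $N=n/2$ and $\Delta=\lceil(1-2^{-1/2})N\rceil$. Since $N\ge33$, we have $3\Delta\le N-1$. Split the cameras into sets $A,B$ of size $N$. Let $E_b$ be any $\Delta$-regular bipartite graph between them.

Choose points $w_1,\dots,w_n$ such that $0,w_1,\dots,w_n$ are in general position. Set
$$x_a^*=\lambda^2w_a\ \ (a\in A),\qquad x_b^*=w_b\ \ (b\in B),\qquad d_{ab}=\frac{\lambda w_a-w_b}{\|\lambda w_a-w_b\|}\ \ (ab\in E_b).$$
The coplanarity determinants are polynomials in $\lambda$ that are nonzero at $\lambda=1$. So the cameras are in general position for all small $\lambda>0$. The corrupted directions are within $O(\lambda)$ of the true ones. We let $\lambda\to0$ and put $M=\log(1/\lambda)$.

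*Shapes and scores.* The directions of a triangle $abb'$ tend to those of the triangle $(0,w_b,w_{b'})$.

For a non-clean triangle $u=aa'b$, there are $\lambda_1,\lambda_2\in\{\lambda,\lambda^2\}$, not both $\lambda^2$, such that $h_{u,aa'}$ has the order of
$$\|(\lambda_1w_a-w_b)\times(\lambda_2w_{a'}-w_b)\|=\|(\lambda_1w_a-\lambda_2w_{a'})\times w_b\|+O(\lambda^2)=\Theta(\lambda).$$
Its other two ratios have the same positive limit, and $d_{ab}-d_{a'b}\to0$.

Thus all closure residuals tend to $0$, and all scores tend to $1$. Moreover, every non-clean triangle has $y_{u,e}=z_u+O(1)$, except that
$$y_{u,aa'}=z_u+M+O(1)\qquad\text{for }u=aa'b .$$

*A solution that inflates the cluster.* For an edge $e$ inside $A$, let $g_e=N-\beta_e$ count the clean triangles on $e$ with third vertex in $B$. Then $q_e=N-2+g_e$.

Set $z_t=z_t^*+M$ on triangles inside $A$, set $z_t=z_t^*$ on the other clean triangles, and set $z_u=0$ on non-clean triangles. The cost is at most
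$$K'\rho(M)+O(1),\qquad K'=\sum_{e\subset A}g_e(N-2+\beta_e).\tag{11}$$

*Solutions with bounded error.* Suppose $\operatorname{err}(z)\le L$, and shift $z$ so that $|z_t-z_t^*|\le L$ on $T_0$. We claim that
$$F_\rho(z)\ge(1-o(1))K\rho(M)-O(1),\qquad K=\sum_{e\subset A}\beta_e(N-2+g_e).\tag{12}$$

To prove this, we route $q_{aa'}=2N-2-\beta_{aa'}$ units of flow from each non-clean triangle $u=aa'b$ to the clean triangles. Each row will carry at most one unit, and no row on an edge inside $A$ will be used. Note that $\Delta\le\beta_{aa'}\le2\Delta$.

1. If one of $ab,a'b$ is clean, send one unit to each of the $2N-2-2\Delta$ clean triangles on that edge. Assign the remaining $2\Delta-\beta_{aa'}\le\Delta$ units to the corrupted edge.
2. If both are corrupted, assign $q_{aa'}/2\le N-1$ units to each.
3. Split an amount assigned to a corrupted edge $ab$ equally among the $N-1$ triangles $abb'$.
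4. Each such triangle splits what it receives equally among the clean triangles on $bb'$.

The first three steps place at most one unit on each row. The total assigned to a corrupted edge is at most
$$(N-\Delta)\Delta+(\Delta-1)(N-1)\le2\Delta(N-1).$$
So a triangle $abb'$ receives at most $4\Delta$ units. Since $4\Delta\le2N-2-2\Delta\le q_{bb'}$, the fourth step also respects the capacities.

Every flow path from $u$ has one or two rows. Their unweighted losses sum to at least $\rho(z_u)-O(1)$. In addition, the $q_{aa'}$ rows between $u$ and the clean triangles on $aa'$ carry no flow, and each has loss at least $\rho(z_u+M)-O(1)$. Finally,
$$\rho(z_u)+\rho(z_u+M)\ge\rho(M)-c .$$
Summing over $u$, and using that all weights tend to $1$, proves (12).

*Comparison.* Counting from the vertices of $B$ gives $\sum_{e\subset A}g_e=N\binom{N-\Delta}2$. Hence
$$K-K'=(N-2)\sum_{e\subset A}(\beta_e-g_e)=(N-2)N\left[\binom N2-2\binom{N-\Delta}2\right]>0,$$
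because $N-\Delta\le N/\sqrt2$. Since $\rho(M)\to\infty$, the upper bound (11) is below the lower bound (12) for all small $\lambda$. So no minimizer has $\operatorname{err}(z)\le L$. ∎
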